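# Recurrent Q-learning with a learned agent state converges to the optimal Q-function in every finite POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for recurrent Q-learning (RQL) take the recurrent state update as given, and the limit is only as good as that update. In practice, the update is learned together with the Q-function. This paper analyzes such an algorithm in the tabular setting. The agent state is a quantized prediction of the next few observations. Its update is fitted by least squares, with no backpropagation through time. It is shown that, along a single trajectory with uniform exploration, the learned state converges to an exact information state and RQL converges to the optimal Q-function. Convergence is in time-averaged mean as the quantization is refined, with explicit polynomial rates. The result holds for every finite partially observable Markov decision process (POMDP), without ergodicity, filter stability or resets. For almost every POMDP, an ε-greedy variant also acts near-optimally while it learns, after a number of steps polynomial in the effective horizon. Finally, any recurrent network whose predictions cannot be improved by a one-step correction is shown to be close to the Bayes filter.

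## 1 Introduction

A reinforcement learning agent that cannot see the state of its environment needs memory. When the model is known, the belief state is the right memory [Åst65]. When it is unknown, a common remedy is recurrent Q-learning (RQL): a recurrent network compresses the history into an *agent state*, and Q-learning treats this state as if it were Markov [HS15, KOQ+19].

Seyedsalehi, Akbarzadeh, Sinha and Mahajan [SASM23] proved that tabular RQL converges when the recurrent update is fixed and the exploration process is ergodic. They bounded the loss of the limit by the errors of the agent state as an approximate information state (AIS) [SSSM22]. Their experiments show that training the update on a prediction loss helps considerably. They left open the convergence of an algorithm that learns the AIS and the Q-function in parallel.

The difficulty is circularity. The inputs of the recurrent update are its own earlier outputs, so each change to the update changes the data on which it is trained. Even if the process settles, it might settle on a memory that discards something important. We show that, for a very simple training rule and suitable prediction targets, this does not happen.

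**Review of theoretical results on learning with an agent state.** Convergence of Q-learning with a fixed agent state is established in [SASM23, CSBD24]. Near-optimality of finite windows is established under filter stability or mixing assumptions in [KY23, JK26, HZV+26]. In these papers the state update is not learned.

In [VBB26], an outer loop tunes the state update around soft Q-learning. It reaches a stationary point, or the best member of a given family, and the gap to the optimal policy is not controlled. Recurrent policy gradient is analyzed in the kernel regime in [CE24]. Model-based methods [LCSJ22, GMR22] have much better rates than ours for observable POMDPs, but they use resets and do not concern RQL.

Our training rule is a tabular, single-trajectory version of the predictive state inference machine [SVBB16], which builds on [LSZ09, RGB11]. For an update shared across time, the guarantee in [SVBB16] is relative to the best update in hindsight *on the learner's own states*. That benchmark is weak if those states are uninformative. Our benchmark is the Bayes filter.

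The proof combines two known facts. The relative entropy between a correct and an incorrect filter decreases by at least the prediction error [COC99]; see also [BK98, SKLV18]. Averages are optimal for all Bregman losses at once [BGW05], and running averages within bins are good online forecasts [FH23].

**Contributions.**

1. We show that the learned agent state converges to an exact information state (Theorem 1).
2. We show that RQL, run in parallel with the learning rate of [SASM23], converges to the optimal Q-function of every finite POMDP (Theorem 2). No separation of time scales is needed. To our knowledge, this is the first global optimality result for RQL with a learned state update.
3. We extend the result to ε-greedy exploration, with polynomial dependence on the horizon (Theorem 3).
4. For arbitrary recurrent networks, we bound the distance to the Bayes filter by a one-step quantity that does not involve conditioning on histories (Theorem 4).

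## 2 Background

Throughout, $\|\cdot\|$ is the maximum norm and $C$ denotes an absolute constant.

**POMDPs.** The state space $\mathcal S$, action space $\mathcal A$ and observation space $\mathcal Y$ are finite, and the initial distribution is arbitrary. In state $s$, action $a$ produces next state $s'$ and observation $y$ with probability $M_{(a,y)}(s',s)$. Write
$$\mathcal U=\mathcal A\times\mathcal Y,\qquad U_t=(A_t,Y_{t+1}),\qquad H_t=(U_1,\dots,U_{t-1}).$$

The learner sees its rewards, so we take $R_t=r(U_t)\in[0,1]$. A state-dependent reward can be appended to the observation, which can only raise the optimal value. The discount factor is $\gamma\in[0,1)$, and $V_{\max}=1/(1-\gamma)$. The optimal values over all history-dependent policies are $V^\star(H_t)$ and $Q^\star(H_t,a)$.

Let $b_t$ be the distribution of $S_t$ given $H_t$. For a belief $b$ and a word $w=u_1\cdots u_k$, let
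$$P(w\mid b)=\mathbf 1^\top M_{u_k}\cdots M_{u_1}b .$$
This is the probability of the observations in $w$ when its actions are played.

**Predictive states.** A *target* is a function $\phi:\mathcal U^\ell\to[0,1]^d$, with $\ell,d\ge1$. Its expected value under $\ell$ uniformly random actions is the *predictive state* [LSS01]
$$\psi(b)=|\mathcal A|^{-\ell}\sum_{w\in\mathcal U^\ell}P(w\mid b)\,\phi(w).$$
Let $X_t=\psi(b_t)$, and let $\mathcal X\subseteq[0,1]^d$ be the image of the belief simplex. Call $\phi$ *sufficient* if $\psi(b)=\psi(b')$ implies $P(w\mid b)=P(w\mid b')$ for all words $w$. The following standard fact shows that sufficiency does not restrict the environment.

**Lemma 1.** *For every POMDP and all $\ell,d\ge|\mathcal S|-1$, Lebesgue-almost every target is sufficient.*

*Proof.* Let $L_k$ be the span of the linear functionals $P(w\mid\cdot)$ with $|w|=k$. Summing out the last observation gives $L_k\subseteq L_{k+1}$. Since $L_k$ determines $L_{k+1}$, the chain is constant after its first equality. As $\dim L_0=1$ and $\dim L_k\le|\mathcal S|$, the space $L_\ell$ contains every $L_k$. The coordinates of $\psi$ are $d$ generic elements of $L_\ell$, so together with $\mathbf 1^\top$ they span it. ∎

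For a sufficient target, $P(w\mid x)$ is a well-defined affine function of $x\in\mathcal X$. Bayes' rule becomes a map $\tau$ with $X_{t+1}=\tau(X_t,U_t)$. Thus $X_t$ is an exact information state, and we may write $V^\star(X_t)$ and $Q^\star(X_t,a)$.

Our bounds involve one model-dependent constant. Fix $x^\circ\in\mathcal X$ and $\rho\in(0,1]$ such that every point of the affine hull of $\mathcal X$ within distance $\rho$ of $x^\circ$ lies in $\mathcal X$. Such a pair always exists, and the algorithms do not use it. Every affine function from $\mathcal X$ to $[0,1]$ is $(1/\rho)$-Lipschitz. Hence $V^\star$ and $Q^\star(\cdot,a)$, which are suprema of affine policy values, are $(V_{\max}/\rho)$-Lipschitz.

**Approximate information states.** A recursively updated agent state is an AIS if it predicts the reward and the next observation almost as well as the history does [SSSM22]. The training loss in [SASM23] is the squared error of these predictions. We use the squared error of predicting $\phi$.

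**Recurrent Q-learning.** Given agent states $Z_t$ in a finite set $\mathcal Z$, RQL updates one entry per step:
$$Q_{t+1}(Z_t,A_t)=Q_t(Z_t,A_t)+\alpha_t\big[R_t+\gamma V_t(Z_{t+1})-Q_t(Z_t,A_t)\big],\tag{1}$$
where $V_t(z)=\max_aQ_t(z,a)$. The entries start in $[0,V_{\max}]$ and therefore stay there.

## 3 Theoretical results

Section 3.1 defines the training rule and shows that it recovers the information state. Section 3.2 turns to the Q-function.

### 3.1 Establishing the convergence of the learned agent state

We work under the following conditions.

- **(A1)** The target $\phi$ is sufficient.
- **(A2)** At each step the agent draws an independent Bernoulli($\varepsilon$) variable $\chi_t$, where $\varepsilon\in(0,1]$. If $\chi_t=1$, it plays a uniformly random action. Otherwise it plays any action determined by $\mathcal F_t=\sigma(H_t,\chi_1,\dots,\chi_{t-1})$.
- **(A3)** Either $\varepsilon=1$, or $\psi$ is injective.

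By Lemma 1, a random target and $\varepsilon=1$ meet these conditions in every POMDP. Only an upper bound on $|\mathcal S|$ is needed.

Call time $s$ *tested* if $\chi_s=\dots=\chi_{s+\ell-1}=1$, and put $\phi_s=\phi(U_s,\dots,U_{s+\ell-1})$. At a tested time, $\phi_s$ is an unbiased sample of $X_s$.

Let $\mathcal Z\subset[0,1]^d$ be a grid of at most $\delta^{-d}$ points with covering radius $\delta$. Starting from any $Z_1$, the agent state is
$$
\begin{aligned}
f_t(z,u)&=\text{average of }\phi_s\text{ over tested }s\le t-\ell\text{ with }(Z_{s-1},U_{s-1})=(z,u),\\
Z_t&=\text{the point of }\mathcal Z\text{ nearest to }f_t(Z_{t-1},U_{t-1}).
\end{aligned}\tag{2}
$$
Ties and empty averages are resolved by any fixed rule.

Rule (2) is stochastic gradient descent on $\frac12\|f(Z_{s-1},U_{s-1})-\phi_s\|_2^2$, with step $1/n$ for the $n$-th update of an entry and no gradient through $Z_{s-1}$. Equivalently, it is least squares on a replay buffer whose stored recurrent states are never refreshed. We measure its error by
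$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|Z_t-X_t\|^2 .$$

**Theorem 1.** *Assume (A1)–(A3), $\delta\le\rho/8$ and $T\ge3$. Let*
$$\Gamma_T=\frac\delta\rho+\frac{\ell\, d\,|\mathcal Z||\mathcal U|\,\log T\,\log(1/\delta)}{\varepsilon^\ell\delta^2\,T}.$$
*Then rule (2) satisfies the following.*

- ***Bound on the state error:*** $\mathcal E_T\le C\,(2|\mathcal Y|/\varepsilon)^\ell\,\Gamma_T$.
- ***Bound on the AIS error:*** *there is a fixed kernel $\tilde P$ from $\mathcal Z\times\mathcal A$ to $\mathcal Y$ such that*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathbb P(Y_{t+1}=\cdot\mid H_t,A_t)\,\big\|\,\tilde P(\cdot\mid Z_t,A_t)\big)\le C\,\Gamma_T .$$

*In particular, for fixed $\varepsilon$, the choice $\delta=T^{-1/(d+3)}$ makes both errors $O(T^{-1/(d+3)}\log^2T)$.*

*Proof outline.* Bayes' rule can expand squared errors, so we use a relative entropy $D$ on $\mathcal X$ instead. The learner does not know $D$. It does not need to, because an average minimizes $D$ as well as the squared error.

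Ignore rounding and sampling noise. The running averages in (2) then do as well as any fixed update, including $\tau$. This gives the first inequality in
$$\sum_t\mathbb E D(X_{t+1}\|Z_{t+1})\ \le\ \sum_t\mathbb E D\big(X_{t+1}\|\tau(Z_t,U_t)\big)\ \le\ \sum_t\mathbb E D(X_t\|Z_t)-\sum_t\mathbb E\kappa_t .$$
The second is the chain rule, where $\kappa_t$ is the error in predicting the next observation from $Z_t$. The two sums of $D(X_t\|Z_t)$ cancel up to a boundary term, so $\sum_t\mathbb E\kappa_t$ is small. An induction extends this from one-step to $\ell$-step predictions. Appendix A gives the full proof. ∎

**Remark 1.** The rule looks back only one step, yet it competes with a filter that uses the whole history. The memory that this filter needs can be far longer than $\ell$.

**Remark 2.** The worst-case AIS errors in [SASM23] cannot be made uniformly small by any fixed finite update. Take a uniform hidden bit that never changes. Let each observation equal the bit with probability $3/4$, and let the reward be the observation. For an update on $n$ states and $k=n!$, the histories $0^k1^{3k}$ and $0^{3k}1^k$ lead to the same agent state. Their expected next rewards differ by at least $2/5$, and this persists after appending copies of $01$. We therefore measure errors along the trajectory.

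### 3.2 Characterizing the limit of the Q-function

Now run (1) and (2) in parallel. As in [SASM23], the exploration policy is fixed, and $\alpha_t=1/(1+n)$ at the $n$-th visit to $(Z_t,A_t)$. When $\varepsilon=1$, both $Z_t$ and $Q_t$ are functions of $H_t$. So $\hat\pi_t(H_t)=\arg\max_aQ_t(Z_t,a)$ defines a history-dependent policy $\hat\pi$.

**Theorem 2.** *Assume (A1) and uniform exploration ($\varepsilon=1$). Let*
$$p=\frac{4(2+\log|\mathcal A|)}{1-\gamma},\qquad \eta_T=\left(\frac{4\mathcal E_T}{\rho^2}+\frac{|\mathcal Z||\mathcal A|(1+\log T)}{T}\right)^{1/p}.$$

- ***Bound on value approximation:***
$$\frac1T\sum_{t=1}^T\mathbb E\max_a\big|Q_t(Z_t,a)-Q^\star(H_t,a)\big|\le13\,V_{\max}^2\,\eta_T .$$
- ***Bound on policy approximation:***
$$\frac1T\sum_{t=1}^T\mathbb E\big[V^\star(H_t)-V^{\hat\pi}(H_t)\big]\le52\,V_{\max}^3\,\eta_T .$$

*Consequently, in every finite POMDP, both errors tend to zero polynomially in $T$ when $\delta=T^{-1/(d+3)}$. For a fixed grid, their upper limits are $O(\delta^{1/p})$.*

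*Proof outline.* Each entry of $Q_t$ is an average of past targets. In an $L^p$ norm along the trajectory, averaging costs a factor $p/(p-1)$, by Hardy's inequality. Maximizing over actions costs $|\mathcal A|^{1/p}$. For large $p$, the discount outweighs both. No stationary distribution is needed. The use of $L^p$ norms follows the analysis of approximate value iteration [Mun07]. See Appendix B. ∎

## 4 RQL with ε-greedy exploration and with general networks

### 4.1 Learning while acting

The exponent in Theorem 2 deteriorates as $\gamma\to1$, because uniform exploration rarely follows a long plan. We now let the Q-function choose the actions. The two learning processes then influence each other.

Given $T\ge3$, set
$$m=(d+3)(2d+4+\ell)+\ell,\qquad \nu=T^{-1/m}.$$
The algorithm has three parts.

1. Compute $Z_t$ by (2), with $\delta=\nu^{2d+4+\ell}$.
2. Round $Z_t$ to the nearest point $Z'_t$ of a grid $\mathcal Z'$ with covering radius $\nu$ and at most $\nu^{-d}$ points. Run (1) on $Z'_t$ with constant rate $\alpha=\nu^2$. Set all entries of $Q$ to $V_{\max}$ at the start and after every $K=\lceil\nu^{-(d+3)}\rceil$ steps.
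3. Act $\varepsilon$-greedily with respect to $Q_t(Z'_t,\cdot)$, with $\varepsilon=\nu$.

Neither the environment nor the table $f$ is ever reset. Optimistic initialization is classical [EM01], and optimistic Q-learning with a fixed agent state is analyzed in [DVZ22].

**Theorem 3.** *If $\psi$ is injective, the actions of this algorithm satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\big[V^\star(H_t)-Q^\star(H_t,A_t)\big]\le C_0\,V_{\max}\,T^{-1/m}\log T,$$
*where $C_0$ depends only on $\rho$, $d$, $\ell$ and $|\mathcal U|$.*

The proof is in Appendix C.

**Remark 3.** Injectivity is a qualitative form of the multi-step revealing condition of [LCSJ22]. If $|\mathcal Y|\ge2$ and $\ell,d\ge|\mathcal S|-1$, it holds for almost every POMDP and target. Indeed, by the proof of Lemma 1 it suffices that $\dim L_\ell=|\mathcal S|$. This is a polynomial rank condition on the model. It holds when the state is constant and selects one of $|\mathcal S|$ coins with distinct biases, so it holds almost everywhere.

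### 4.2 A local test of global optimality

Now let $Z_t\in[0,1]^d$ be any $\mathcal F_t$-measurable prediction of $\phi_t$, such as the output of an LSTM. Let $\mathbf t$ be uniform on $\{2,\dots,T\}$ and independent of everything else. Define
$$G_T=\mathbb E\,\big\|Z_{\mathbf t}-\mathbb E[X_{\mathbf t}\mid Z_{\mathbf t-1},U_{\mathbf t-1},Z_{\mathbf t}]\big\|_2^2 .$$
This is the largest reduction in expected squared loss on tested steps obtainable by replacing $Z_t$ with a function of $(Z_{t-1},U_{t-1},Z_t)$.

**Theorem 4.** *Assume (A1)–(A3). For every such predictor, every $T\ge3$ and every $\delta\in(0,\rho/8]$,*
$$\mathcal E_T\le C\,(2|\mathcal Y|/\varepsilon)^\ell\left[\frac\delta\rho+\Big(\frac{G_T}{\delta^2}+\frac1T\Big)\log\frac1\delta\right].$$

The proof is in Appendix D. Optimizing $\delta$ gives $\mathcal E_T=O(G_T^{1/3}+1/T)$ up to a logarithm. So a network that misses a long-range dependence relevant to prediction can always be improved by a one-step correction. The inequalities of Theorem 2 hold for any $\mathcal F_t$-measurable state in $\mathcal Z$, so they also apply to RQL on the rounded output of such a network.

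**Remark 4.** Condition (A1) is needed here. Suppose actions are uniform bits, $Y_{t+1}=A_{t-2}$, the first two observations are fair coins, and the target is only the next observation. The constant prediction $1/2$ has $G_T=0$, while $\mathcal E_T\to1/4$.

## 5 Conclusion

An AIS and a Q-function can be learned in parallel from one trajectory, and the result is asymptotically optimal in every finite POMDP. Least-squares training of the recurrent update also minimizes a relative entropy that Bayes' rule cannot increase on average. This resolves the circularity of recurrent training. The main remaining questions are whether a parametric update can achieve the same with complexity polynomial in $|\mathcal S|$, and whether Theorem 3 holds without injectivity.

## A Proof of Theorem 1

### A.1 A relative entropy on predictive states

Attach a probability measure $\mu_x$ to each $x\in\mathcal X$.

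- If $\varepsilon=1$, let $\mu_x$ be the law of the infinite future under uniform actions. It gives the prefix $w$ probability $|\mathcal A|^{-|w|}P(w\mid x)$.
- Otherwise $\psi$ is injective, and we let $\mu_x$ be the belief $\psi^{-1}(x)$.

In both cases $x\mapsto\mu_x$ is affine. Define
$$D(x\|x')=\mathrm{KL}(\mu_x\|\mu_{x'}),\qquad \Delta_k(x,x')^2=|\mathcal A|^{-k}\sum_{w\in\mathcal U^k}\big(P(w\mid x)-P(w\mid x')\big)^2 .$$
Note that $\Delta_k$ is a Euclidean distance between affine images of $x$ and $x'$, with $\Delta_0=0$ and $\Delta_k\le2$. Let $\kappa(x,x',a)$ be the relative entropy between the laws of the next observation from $x$ and $x'$ under action $a$.

**Lemma 2.**

(a) *If $\bar x=\sum_j\lambda_jx_j$ is a convex combination, then for every $x\in\mathcal X$,*
$$\sum_j\lambda_jD(x_j\|x)=\sum_j\lambda_jD(x_j\|\bar x)+D(\bar x\|x).$$

(b) $\Delta_k(x,x')^2\le2D(x\|x')$.

(c) *If $q\in\mathcal X$ is $\mathcal F_t$-measurable and $D(X_t\|q)<\infty$, then*
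$$\mathbb E\big[\kappa(X_t,q,A_t)+D\big(X_{t+1}\|\tau(q,U_t)\big)\,\big|\,\mathcal F_t\big]\le D(X_t\|q).$$

*Proof.* Part (a) is the compensation identity for relative entropy, applied to $\mu_{\bar x}=\sum_j\lambda_j\mu_{x_j}$.

For (b), Pinsker's inequality bounds $\Delta_k^2$ by twice the relative entropy of the first $k$ observations, averaged over action sequences. By data processing, this average is at most $D$ in both cases.

For (c), if $\varepsilon=1$, the chain rule applied to the first symbol of the future gives equality. In the other case, condition on $A_t$. By data processing, the relative entropy between the two laws of $(Y_{t+1},S_{t+1})$ is at most $D(X_t\|q)$. The chain rule splits it into the two stated terms. ∎

### A.2 Decoding the agent state

An agent state need not lie in $\mathcal X$. For $z\in[0,1]^d$, let $\bar z$ be a nearest point of $\mathcal X$, and put
$$\theta=4\delta/\rho\le\tfrac12,\qquad q(z)=(1-\theta)\bar z+\theta x^\circ .$$
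This map is used only in the analysis.

**Lemma 3.** *For all $x\in\mathcal X$ and all $z$, we have $D(x\|q(z))\le\log(1/\delta)$. If also $v\in\mathcal X$ and $\|z-v\|\le2\delta$, then*
$$D(x\|q(z))\le D(x\|v)+2\theta,\qquad \Delta_k(q(z),v)\le2\theta,\qquad\|q(z)-z\|\le2\theta .$$

*Proof.* The point $x''=x^\circ+\rho(x^\circ-x)$ lies in $\mathcal X$, and $x^\circ=(\rho x+x'')/(1+\rho)$. Hence
$$\mu_{q(z)}\ge\frac{\theta\rho}{1+\rho}\,\mu_x\ge\delta\mu_x,$$
which gives the first claim.

For the rest, $\|\bar z-v\|\le4\delta=\theta\rho$. So $x'=x^\circ+(1-\theta)(\bar z-v)/\theta$ lies in $\mathcal X$, and
$$q(z)=(1-\theta)v+\theta x'.$$
Thus $\mu_{q(z)}\ge(1-\theta)\mu_v$, and $-\log(1-\theta)\le2\theta$. The same decomposition gives $\Delta_k(q(z),v)\le2\theta$ and $\|q(z)-z\|\le\theta+2\delta\le2\theta$. ∎

### A.3 The table tracks the running means

For $2\le t\le T$, call $I_t=(Z_{t-1},U_{t-1})$ the *context* of time $t$. Define two points of $\mathcal X$:

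- $m_t$ is the average of $X_s$ over $2\le s\le t$ with $I_s=I_t$;
- $\bar m_t$ is the same average over $2\le s\le T$.

Call $t$ *bad* if $t=1$ or $\|Z_t-m_t\|>2\delta$. Let $N_{\rm bad}$ be the number of bad times up to $T$.

**Lemma 4.** *With $\beta=\varepsilon^\ell$,*
$$\mathbb EN_{\rm bad}\le1+\frac{64(d+1)\ell\,|\mathcal Z||\mathcal U|(1+\log T)}{\beta\delta^2}.$$

*Proof.* Fix a context, and let $t_1<t_2<\cdots$ be the stopping times at which it occurs. Let $J_t$ indicate that $t$ is tested. Put
$$\zeta_j=\big(J_{t_j}\phi_{t_j}-\beta X_{t_j},\ J_{t_j}-\beta\big)\in\mathbb R^{d+1},$$
with $\zeta_j=0$ if $t_j=\infty$.

Then $\mathbb E[\zeta_j\mid\mathcal F_{t_j}]=0$, and each coordinate has second moment at most $\beta$. Also $\zeta_j$ is $\mathcal F_{t_{j+\ell}}$-measurable, since $t_{j+\ell}\ge t_j+\ell$. So each residue class of $j$ modulo $\ell$ is a martingale difference sequence. By Cauchy–Schwarz, each coordinate of $\sum_{j\le n}\zeta_j$ has second moment at most $\ell n\beta$.

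At $t=t_n$, write $f_t(I_t)=\Sigma/c$, where $\Sigma$ is the sum of the available targets and $c$ is their number. At most $\ell$ of the first $n$ visits are too recent to be included. Suppose that
$$\ell\le\beta n\delta/8\qquad\text{and}\qquad\Big\|\sum_{j\le n}\zeta_j\Big\|\le\beta n\delta/8 .$$
Then $\|\Sigma-\beta nm_t\|$ and $|c-\beta n|$ are both at most $\beta n\delta/4$. Hence $c\ge\beta n/2$ and $\|\Sigma/c-m_t\|\le\delta$, so $t$ is not bad.

By Chebyshev's inequality, the $n$-th visit is therefore bad with probability at most $64(d+1)\ell/(\beta n\delta^2)$. When $\ell>\beta n\delta/8$, this bound exceeds one and holds trivially. Sum over $n\le T$ and over contexts. ∎

### A.4 Cancellation

Write
$$q_t=q(Z_t),\qquad \kappa_t=\kappa(X_t,q_t,A_t),\qquad B_t=\tau(q_{t-1},U_{t-1}).$$
The point $B_t$ depends only on the context $I_t$. Put
$$\omega^2=2\theta+\frac{\log(1/\delta)\,\mathbb EN_{\rm bad}}{T}.$$
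Lemma 4 gives $\omega^2\le C\Gamma_T$. Also $\theta\le\omega$ and $1/T\le\mathbb EN_{\rm bad}/T\le\omega^2$.

We combine three inequalities. First, Lemma 3 gives
$$\mathbb E\sum_{t=1}^TD(X_t\|q_t)\le\mathbb E\sum_{t=2}^TD(X_t\|m_t)+T\omega^2 .\tag{3}$$

Second, let $x_1,\dots,x_n\in\mathcal X$ have running means $\bar x_1,\dots,\bar x_n$. Then
$$\sum_{j\le n}D(x_j\|\bar x_j)\le\sum_{j\le n}D(x_j\|\bar x_n).$$
This is the be-the-leader inequality [KV05]. It follows by induction, since $\bar x_{n-1}$ minimizes $\sum_{j<n}D(x_j\|\cdot)$ by Lemma 2(a). Apply it within each context, and then apply Lemma 2(a) with $x=B_t$. We obtain
$$\mathbb E\sum_{t=2}^TD(X_t\|m_t)+\mathbb E\sum_{t=2}^TD(\bar m_t\|B_t)\le\mathbb E\sum_{t=2}^TD(X_t\|B_t).\tag{4}$$

Third, Lemma 2(c) gives
$$\mathbb E\sum_{t=2}^TD(X_t\|B_t)+\mathbb E\sum_{t=1}^T\kappa_t\le\mathbb E\sum_{t=1}^TD(X_t\|q_t).\tag{5}$$

The right side of (5) is finite by Lemma 3, so all these terms are finite. Adding (3), (4) and (5) leaves
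$$\mathbb E\sum_{t=1}^T\kappa_t+\mathbb E\sum_{t=2}^TD(\bar m_t\|B_t)\le T\omega^2 .\tag{6}$$
This proves the bound on the AIS error, with $\tilde P(y\mid z,a)=P((a,y)\mid q(z))$.

### A.5 From one step to $\ell$ steps

For a random sequence, let $[\![W_t]\!]=(T^{-1}\sum_{t\le T}\mathbb EW_t^2)^{1/2}$, where terms undefined at $t=1$ count as zero. Put $s_k=[\![\Delta_k(X_t,q_t)]\!]$, so $s_0=0$.

Abbreviate $x_u=\tau(x,u)$ and $q_u=\tau(q,u)$, defined arbitrarily when $u$ has probability zero. Then
$$P(uw\mid x)-P(uw\mid q)=\big[P(u\mid x)-P(u\mid q)\big]P(w\mid q_u)+P(u\mid x)\big[P(w\mid x_u)-P(w\mid q_u)\big].$$
We have $|\mathcal A|^{-k}\sum_{|w|=k}P(w\mid q_u)^2\le1$ and $P(u\mid x)^2\le P(u\mid x)$. The triangle inequality therefore gives
$$\Delta_{k+1}(x,q)\le\Delta_1(x,q)+\Big(\frac1{|\mathcal A|}\sum_uP(u\mid x)\,\Delta_k(x_u,q_u)^2\Big)^{1/2}.$$

Take $x=X_t$ and $q=q_t$. Every action has conditional probability at least $\varepsilon/|\mathcal A|$. So the squares of the two terms on the right are at most
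$$\frac2\varepsilon\,\mathbb E[\kappa_t\mid\mathcal F_t]\qquad\text{and}\qquad\frac1\varepsilon\,\mathbb E\big[\Delta_k(X_{t+1},B_{t+1})^2\mid\mathcal F_t\big].$$
At $t=T$, bound the second term by $2$ instead. With (6), this yields
$$s_{k+1}\le\sqrt{2/\varepsilon}\,\omega+\varepsilon^{-1/2}[\![\Delta_k(X_t,B_t)]\!]+2\omega .\tag{7}$$

It remains to bound the middle term. By Lemma 2(b) and (6),
$$[\![\Delta_k(\bar m_t,B_t)]\!]\le\sqrt2\,\omega .$$
Euclidean vectors with running means $\bar x_j$ satisfy the variance recursion
$$\sum_{j\le n}\|x_j-\bar x_n\|_2^2=\sum_{j=2}^n\frac j{j-1}\|x_j-\bar x_j\|_2^2 .$$
Applying it within each context gives
$$[\![\Delta_k(X_t,\bar m_t)]\!]\le\sqrt2\,[\![\Delta_k(X_t,m_t)]\!].$$
By Lemma 3,
$$[\![\Delta_k(X_t,m_t)]\!]\le s_k+2\theta+2\sqrt{\mathbb EN_{\rm bad}/T}\le s_k+4\omega .$$

Substituting these three bounds into (7) gives $s_{k+1}\le\sqrt{2/\varepsilon}\,(s_k+8\omega)$. Hence $s_\ell\le28\,(2/\varepsilon)^{\ell/2}\omega$.

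Finally, Cauchy–Schwarz and the definition of $\psi$ give $\|X_t-q_t\|\le|\mathcal Y|^{\ell/2}\Delta_\ell(X_t,q_t)$. Lemma 3 gives $[\![\,\|q_t-Z_t\|\,]\!]\le3\omega$. Therefore
$$\sqrt{\mathcal E_T}\le31\,(2|\mathcal Y|/\varepsilon)^{\ell/2}\,\omega,\tag{8}$$
which completes the proof. ∎

## B Proof of Theorem 2

Let $\bar Q(z,a)=Q^\star(\bar z,a)$, where $\bar z$ is a nearest point of $\mathcal X$. Since $\|\bar Z_t-X_t\|\le2\|Z_t-X_t\|$,
$$|\bar Q(Z_t,a)-Q^\star(X_t,a)|\le V_{\max}\,g_t,\qquad g_t=\min\{1,\,2\|Z_t-X_t\|/\rho\}.\tag{9}$$
By the Bellman equation,
$$\xi_t=R_t+\gamma V^\star(X_{t+1})-Q^\star(X_t,A_t)$$
has mean zero given $(\mathcal F_t,A_t)$. Also $|\xi_t|\le V_{\max}$.

### B.1 Bound on value approximation

Write $\|W\|_p=(T^{-1}\sum_{t\le T}\mathbb E|W_t|^p)^{1/p}$. Since $p\ge2$, we have $\|g\|_p\le\eta_T$ and $\|\alpha\|_p\le\eta_T$. Put
$$e_t=\max_a|Q_t(Z_t,a)-\bar Q(Z_t,a)|,\qquad W_t=Q_t(Z_t,A_t)-\bar Q(Z_t,A_t).$$
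As $A_t$ is uniform given $\mathcal F_t$, we have $\|e\|_p\le|\mathcal A|^{1/p}\|W\|_p$.

Write the error of the target at time $t$ as
$$R_t+\gamma V_t(Z_{t+1})-\bar Q(Z_t,A_t)=\xi_t+y_t .$$
One update changes $Q$ by at most $\alpha_tV_{\max}$. With (9), this gives
$$|y_t|\le\gamma e_{t+1}+V_{\max}(\alpha_t+g_t+g_{t+1}).$$

Fix $(z,a)$ with visit times $t_1<t_2<\cdots$. The choice of learning rate gives
$$W_{t_n}=\frac1n\Big[Q_1(z,a)-\bar Q(z,a)+\sum_{j<n}\xi_{t_j}\Big]+\frac1n\sum_{j<n}y_{t_j}.$$

Set $\xi_{t_j}=0$ for visits that never occur. The first term is then bounded by $V_{\max}$ and has second moment at most $V_{\max}^2/n$. Summing over $n\le T$ and over pairs, it contributes at most $V_{\max}\eta_T$ to $\|W\|_p$.

For the second term, use Hardy's inequality
$$\sum_n\Big(\frac1n\sum_{j\le n}|c_j|\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_j|c_j|^p$$
for each pair. Only the $y_t$ with $t\le T-1$ appear. With $\lambda=|\mathcal A|^{1/p}\,p/(p-1)$, we obtain
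$$\|e\|_p\le\lambda\big(\gamma\|e\|_p+4V_{\max}\eta_T\big).$$

The choice of $p$ gives $\log\lambda\le(1-\gamma)/4$. So $\lambda\le1+(1-\gamma)/2$ and $\gamma\lambda\le1-(1-\gamma)/2$. Hence $\|e\|_p\le12V_{\max}^2\eta_T$. Together with (9),
$$\Big\|\max_a|Q_t(Z_t,a)-Q^\star(X_t,a)|\Big\|_p\le13V_{\max}^2\eta_T .\tag{10}$$
The first claim follows by Jensen's inequality.

### B.2 Bound on policy approximation

Let $\mathrm{gap}_t=V^\star(H_t)-Q^\star(H_t,\hat\pi_t(H_t))$ and $c=26V_{\max}^2\eta_T$. By (10), $\|\mathrm{gap}\|_p\le c$. Since $\mathrm{gap}_t\le V_{\max}$ and $\eta_T^p\ge1/T$, for every $k\ge0$,
$$\frac1T\sum_{t\le T}\mathbb E\,\mathrm{gap}_{t+k}^p\le(1+k)c^p .$$

Iterating the Bellman equation gives
$$V^\star(H_t)-V^{\hat\pi}(H_t)=\sum_{k\ge0}\gamma^k\,\mathbb E^{\hat\pi}[\mathrm{gap}_{t+k}\mid H_t].$$
A continuation of length $k$ is at most $|\mathcal A|^k$ times as likely under $\hat\pi$ as under uniform actions. By Jensen's inequality, the expected time average of the $k$-th term is at most
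$$\gamma^k|\mathcal A|^{k/p}(1+k)^{1/p}c\le(\gamma\lambda)^kc .$$
Summing over $k$ gives at most $2V_{\max}c$, which is the second claim. The statements about limits follow from Theorem 1. ∎

## C Proof of Theorem 3

Conditions (A1)–(A3) hold, so Theorem 1 applies. By enlarging $C_0$, we may assume that $\delta\le\rho/8$ and $\nu\le1/2$. Since $T=\nu^{-\ell}\delta^{-(d+3)}$ and $\varepsilon=\nu$, Theorem 1 gives
$$\sqrt{\mathcal E_T}\le C_0\,\nu^{d+2}\log T .\tag{11}$$

Define $\bar Q$, $\xi_t$ and $g_t$ as in Appendix B, with $Z'_t$ in place of $Z_t$. Then $g_t\le2(\nu+\|Z_t-X_t\|)/\rho$.

Fix an epoch $\mathcal J\subseteq\{1,\dots,T\}$ between two resets of $Q$, and let $\Sigma_{\mathcal J}=\sum_{t\in\mathcal J}\|Z_t-X_t\|$.

**Approximate optimism.** After $n$ visits in the epoch, an entry of $Q$ is a convex combination of $V_{\max}$ and its targets. The $j$-th target has weight $w_j=\alpha(1-\alpha)^{n-j}\le\alpha$.

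Let $\Xi$ be the maximum of $|\sum_{j\le n}w_j\xi_{t_j}|$ over all entries and all $n\le K$. Here $t_j$ are the visit times of the entry in this epoch, and missing visits contribute zero. Since $\sum_jw_j^2\le\alpha$, the Azuma–Hoeffding bound gives
$$\mathbb E\,\Xi\le V_{\max}\sqrt{2\alpha\log(2|\mathcal Z'||\mathcal A|K)}.\tag{12}$$

Define $\Lambda$ by
$$(1-\gamma)\Lambda=\Xi+4V_{\max}(\nu+\alpha\Sigma_{\mathcal J})/\rho .$$
We claim that $Q_t\ge\bar Q-\Lambda$ entrywise for all $t\in\mathcal J$. This holds at the reset. If it holds before time $t$, then each earlier target in the epoch satisfies
$$R_s+\gamma V_s(Z'_{s+1})\ge\bar Q(Z'_s,A_s)+\xi_s-V_{\max}(g_s+g_{s+1})-\gamma\Lambda .$$
The weighted sum of $g_s+g_{s+1}$ over the visits to any entry is at most $4(\nu+\alpha\Sigma_{\mathcal J})/\rho$. So the claim holds at time $t$. In particular,
$$(1-\gamma)V^\star(X_t)\le(1-\gamma)V_t(Z'_t)+(1-\gamma)\Lambda+g_t .\tag{13}$$

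**Collected rewards.** Summing (1) over the epoch gives
$$\sum_{t\in\mathcal J}\big[Q_t(Z'_t,A_t)-R_t-\gamma V_t(Z'_{t+1})\big]\le V_{\max}|\mathcal Z'||\mathcal A|/\alpha .$$
The action is greedy unless $\chi_t=1$, so $Q_t(Z'_t,A_t)\ge V_t(Z'_t)-V_{\max}\chi_t$.

An update changes $V$ by at most $\alpha V_{\max}$, and $V$ equals $V_{\max}$ at the start of the epoch. Hence
$$\sum_{t\in\mathcal J}V_t(Z'_{t+1})\le\sum_{t\in\mathcal J}V_t(Z'_t)+\alpha V_{\max}|\mathcal J| .$$
Combining these facts,
$$\sum_{t\in\mathcal J}\big[(1-\gamma)V_t(Z'_t)-R_t\big]\le V_{\max}\Big(\frac{|\mathcal Z'||\mathcal A|}\alpha+\alpha|\mathcal J|+\sum_{t\in\mathcal J}\chi_t\Big).\tag{14}$$

**Summing over epochs.** By the Bellman equation,
$$\mathbb E\sum_{t\le T}\big[V^\star(X_t)-Q^\star(X_t,A_t)\big]\le V_{\max}+\mathbb E\sum_{t\le T}\big[(1-\gamma)V^\star(X_t)-R_t\big].$$
There are at most $2T/K$ epochs, and $\mathbb E\sum_{\mathcal J}|\mathcal J|\Sigma_{\mathcal J}\le KT\sqrt{\mathcal E_T}$. By (12)–(14), the quantity in the theorem is at most
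$$CV_{\max}\Big[\frac1T+\frac{|\mathcal Z'||\mathcal A|}{\alpha K}+\varepsilon+\sqrt{\alpha\log(2|\mathcal Z'||\mathcal A|K)}+\frac{\nu+(1+\alpha K)\sqrt{\mathcal E_T}}\rho\Big].$$
Now $\varepsilon=\nu$, $\alpha=\nu^2$, $|\mathcal Z'|\le\nu^{-d}$ and $\nu^{-(d+1)}\le\alpha K\le2\nu^{-(d+1)}$. With (11), every term in the bracket is at most $C_0\,\nu\log T$. ∎

## D Proof of Theorem 4

In Appendix A, replace both $m_t$ and $\bar m_t$ by the regression function $\mathbb E[X_{\mathbf t}\mid Z_{\mathbf t-1},U_{\mathbf t-1},Z_{\mathbf t}]$, evaluated at $(Z_{t-1},U_{t-1},Z_t)$. This is a point of $\mathcal X$. Define bad times and $\omega$ as before. In place of Lemma 4, Markov's inequality gives
$$\mathbb EN_{\rm bad}\le1+\frac{TG_T}{4\delta^2}.$$

Inequalities (3) and (5) do not use rule (2). Inequality (4) now holds with equality. To see this, note that all variables involved take finitely many values and that $B_t$ is a function of $(Z_{t-1},U_{t-1})$. So Lemma 2(a) applies conditionally on $(Z_{\mathbf t-1},U_{\mathbf t-1},Z_{\mathbf t})$.

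Thus (6) holds. Section A.5 applies as before, and its comparison of $\bar m_t$ with $m_t$ is now trivial. Inequality (8) is the claim. ∎

## E Limitations

The tables are exponential in the target dimension $d$. The rates are slow, and their exponents have not been optimized. The constant $\rho$ is positive for every model but can be very small.

The guarantees are in expectation and averaged over time. We do not claim that each table entry converges, and Theorem 2 evaluates the policy $\hat\pi$, which keeps updating its tables. Optimality is measured from the histories that actually occur, since without resets no learner can undo an irreversible mistake.

Rule (2) differs from the RQL-AIS implementation of [SASM23]. It predicts several steps ahead, uses the prediction itself as the agent state, and does not backpropagate through time. Theorem 4 covers general networks, but it does not show that gradient descent on such a network makes $G_T$ small.
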